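# Recovery of Structured Signals from Sub-Gaussian Measurements: The Optimal Width Bound for Every Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cui and Liu showed that convex recovery with prior information is stable under independent, isotropic, $K$-sub-Gaussian measurements once $\sqrt m$ exceeds $CK^2$ times the Gaussian complexity of the tangent cone. Under the same assumptions, we find the optimal form of this guarantee when $m$ is large compared with the logarithm of the dimension. On every subset of the sphere with Gaussian width $w$, the restricted minimum singular value is at least $\sqrt m\,[\sigma(w/\sqrt m)-o(1)]$, where $\sigma$ is an explicit variational function of the row distribution. For each distribution we construct a norm that attains the corresponding upper bound. As consequences, $CK^2$ can always be replaced by $K/\sqrt2$, and by $1$ when quadratic forms of the rows concentrate.

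## I. Introduction

In compressed sensing, an unknown signal $x^\star\in\mathbb R^n$ is observed through
$$y=Ax^\star+e,\qquad \|e\|_2\le\delta,$$
where $A\in\mathbb R^{m\times n}$. Given a signal $\phi$ that resembles $x^\star$, Zhang, Cui and Liu [1] proposed to solve
$$\min_x f(x)\quad\text{s.t.}\quad\|y-Ax\|_2\le\delta \tag{1}$$
with $f(x)=\|x\|_{\rm sig}-\lambda\langle x,\phi\rangle$. Let $T_f$ be the set of unit descent directions of $f$ at $x^\star$, with Gaussian width $w$ and Gaussian complexity $\gamma\le 2w+1$. Their main theorem concerns independent, centered, isotropic rows of sub-Gaussian norm at most $K$. It gives $\|\hat x-x^\star\|_2\le2\delta/\epsilon$ with high probability when
$$\sqrt m\ge CK^2\gamma+\epsilon. \tag{2}$$

For Gaussian matrices, Gordon's theorem [2] reduces the requirement to essentially $\sqrt m\ge w+\epsilon$ [3], and the threshold $w^2$ is sharp [4]. Beyond this case, earlier work follows two directions.

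The first keeps the generality of (2) and loses constant factors [5]–[7]. The best such bound that we know is due to Jeong, Li, Plan and Yılmaz [8], who replace $CK^2$ by $CK\sqrt{\log K}$.

The second obtains the Gaussian constant for special distributions. Oymak and Tropp [9] treat independent symmetric entries, with an error $o(n)$ in the number of measurements. Abbasi, Salehi and Hassibi [10] allow certain dependent entries. No such result can cover the whole class of [1]: retaining each Gaussian row with probability $p$ already multiplies the threshold by $1/p$.

In this paper we determine what replaces Gordon's bound for an arbitrary ensemble in the class of [1]. The answer depends on the joint law of one linear form and one quadratic form of a row. It gives the leading term of both the number of measurements and the noise amplification. The set of directions need not be convex, and the only relation required between the dimensions is $m\gg\log n$.

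The proof starts from a Gaussian coupling of Hua, Song and Tudose [11], which rests on van Handel's comparison theorem [12]. We use it to attach a bounded random covariance matrix to each row. We then show, by separate arguments at small and large scales, that the row behaves like a Gaussian vector with this covariance, apart from a component of low complexity.

Section II lists the tools. Section III states the guarantees, Section IV explains their geometry and proves the converse, and Section V concludes. The technical proofs are in the appendices.

## II. Preliminaries

We write $\mathbb S^{n-1}$ and $\mathbb B$ for the Euclidean unit sphere and ball, and $g$ for a standard Gaussian vector. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants.

### A. Convex Geometry

For convex $f:\mathbb R^n\to\mathbb R$, put
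$$T_f=\{h\in\mathbb S^{n-1}:f(x^\star+th)\le f(x^\star)\text{ for some }t>0\}.$$
The Gaussian width of a bounded set is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$. The Gaussian complexity is defined in the same way with $|\langle g,x\rangle|$.

### B. Sub-Gaussian Random Vectors

We call $A$ a *$K$-sub-Gaussian ensemble* if its rows $a_1,\dots,a_m$ are independent and
$$\mathbb Ea_i=0,\qquad \mathbb Ea_ia_i^T=I,\qquad \mathbb Ee^{\langle a_i,h\rangle^2/K^2}\le2\quad(h\in\mathbb S^{n-1}).$$
In particular $\mathbb E\langle a_i,h\rangle^4\le2K^4$. The symbol $a$ denotes a row whose index is chosen uniformly at random.

The distance $W_1$ between two laws is the infimum of $\mathbb E\|X-X'\|_1$ over their couplings.

### C. Some Useful Facts

**Fact 1** ([7]). For $T\subset\mathbb S^{n-1}$, with probability at least $1-2e^{-t^2}$,
$$\sup_{x\in T}\big|\|Ax\|_2-\sqrt m\big|\le CK^2(w(T)+1+t).$$

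**Fact 2** ([12, Theorem 1.1], [11, Proposition 3.3], [13]). Suppose a row $a_i$ takes finitely many values, and let $\omega=CK\ge1$. Then $a_i$ can be coupled with a standard Gaussian vector $G$ so that, conditionally on $a_i$, the vector $\omega G-a_i$ is centered and distributed as an $\omega$-Lipschitz image of $g$.

**Fact 3** (Gordon [2]). Let $X_{z,u}$ and $Y_{z,u}$ be continuous centered Gaussian processes on a product of compact sets. Suppose
$$\mathbb E(X_{z,u}-X_{z',u'})^2\le\mathbb E(Y_{z,u}-Y_{z',u'})^2,$$
with equality when $z=z'$. Then, for every continuous deterministic $c_{z,u}$,
$$\mathbb E\min_z\max_u(X_{z,u}+c_{z,u})\ge\mathbb E\min_z\max_u(Y_{z,u}+c_{z,u}).$$

The shifts do not affect the usual interpolation proof. That proof uses only that the Hessian of $-\beta^{-1}\log\sum_z(\sum_ue^{\beta x_{z,u}})^{-1}$ has zero row sums and nonnegative entries for $z\ne z'$.

**Fact 4** (Sudakov's inequality and its dual [14]). A $\rho$-separated set $\mathcal N$ satisfies $w(\mathcal N)\ge c\rho\sqrt{\log|\mathcal N|}$. Given $N$ unit vectors $d_j$, the ball $\mathbb B$ can be split into at most $(2N)^{C/\rho^2}$ parts, within each of which $\max_j|\langle z-z',d_j\rangle|\le\rho$.

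**Fact 5** (Matrix Khintchine inequality [15]). For symmetric $n\times n$ matrices $S_j$,
$$\mathbb E\Big\|\sum_jg_jS_j\Big\|\le\sqrt{2\log 2n}\,\Big\|\sum_jS_j^2\Big\|^{1/2}.$$
The same holds with random signs in place of the $g_j$.

**Fact 6** ([16]). A real $\ell$-Lipschitz function satisfies $\mathbb Ee^{t(F(g)-\mathbb EF(g))}\le e^{t^2\ell^2/2}$. A Lipschitz function with values in a finite-dimensional normed space satisfies
$$\mathbb E\|F(g)-\mathbb EF(g)\|\le\tfrac\pi2\,\mathbb E\|\nabla F(g)[g']\|,$$
where $g'$ is an independent copy of $g$.

## III. Performance Guarantees

For an integer $1\le r\le n$, let
$$\mathcal Q_r=\{Q\succeq0:\operatorname{tr}Q=1,\ \|Q\|\le1/r\}.$$
Define the *profile* of the ensemble by
$$\sigma_r(s)=\inf\Big\{\big\|\langle a,h\rangle-\xi\sqrt{a^TQa}\,\big\|_{L_2}:\ h\in\mathbb S^{n-1},\ Q\in\mathcal Q_r,\ \|\xi\|_{L_2}\le s\Big\}, \tag{3}$$
where $\xi$ is any real random variable defined jointly with $a$.

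The profile takes values in $[0,1]$, is nondecreasing in $r$, and is nonincreasing in $s$. It vanishes at $s=1$. To see this, take $Q=I/n$ and $\xi=\langle a,h\rangle/\sqrt{a^TQa}$, with $0/0=0$. The average of $\mathbb E\xi^2$ over the coordinate vectors $h$ is at most one.

**Theorem 1.** For every $K\ge1$ and $\eta\in(0,1)$ there is a constant $L=L(K,\eta)$ with the following property. Let $A$ be a $K$-sub-Gaussian ensemble with $m\ge L(r+\log n)$. For every nonempty $T\subset\mathbb S^{n-1}$, with probability at least $1-e^{-m/L}$,
$$\inf_{x\in T}\|Ax\|_2\ge\sqrt m\left[\sigma_r\Big(\frac{w(T)}{\sqrt m}\Big)-\eta\right]. \tag{4}$$
In particular, let $f$ be convex, and suppose the right side of (4) for $T=T_f$ is at least $\epsilon>0$. Then, with the same probability, every solution of (1) satisfies
$$\|\hat x-x^\star\|_2\le2\delta/\epsilon.$$

*Proof.* Inequality (4) is proved in Appendix B. The error $h=\hat x-x^\star$ is a nonnegative multiple of an element of $T_f$, and feasibility gives $\|Ah\|_2\le2\delta$. Hence $\epsilon\|h\|_2\le2\delta$. ∎

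*Remark 1.* Any upper bound for $w(T_f)$ may be used in (4). This includes the estimates of [1] for sparse, block-sparse and low-rank signals with prior information.

*Remark 2.* The order $\log n$ cannot be lowered. Take independent entries equal to $\pm p^{-1/2}$ with probability $p/2$ each and to zero otherwise, and let $H$ be their entropy. If $m=\lfloor\log n/(2H)\rfloor$, the observed value of the first column typically has probability $n^{-1/2+o(1)}$. So, with probability tending to one, another column equals it. The left side of (4) then vanishes for the $\ell_1$-norm at the first coordinate vector. However, $w^2\le2\log n+5/4$ by [3], so $w^2/m\le4H+o(1)$. For small $p$ and large fixed $r$, the profile at this point is close to one by Lemma 1(c) below.

### A. Explicit Conditions

Define
$$\alpha=\min_{h\in\mathbb S^{n-1}}\mathbb E|\langle a,h\rangle|,\qquad \nu_r=\max_{Q\in\mathcal Q_r}\|a^TQa-1\|_{L_2}.$$

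**Lemma 1.** Every $K$-sub-Gaussian ensemble satisfies:

(a) $\sigma_r(s)\ge1-s\sqrt{K^2/2+CK^4/\sqrt r}$;

(b) $\sigma_r(s)\ge\alpha-s$;

(c) $\sigma_r(s)\ge1-s(1+K^2\nu_r)$.

We insert these bounds in Theorem 1, applied with $\eta/2$. In (b) we take $r=1$. In (a) we take $r$ to be a large constant, and Fact 1 covers the case $n<r$.

**Theorem 2.** There is $L=L(K,\eta)$ such that, for a $K$-sub-Gaussian ensemble with $m\ge L\log2n$, each of the following conditions gives $\|\hat x-x^\star\|_2\le2\delta/\epsilon$ with probability at least $1-e^{-m/L}$:

(a) $(1-\eta)\sqrt m\ge\dfrac{K}{\sqrt2}\,w(T_f)+\epsilon$;

(b) $(\alpha-\eta)\sqrt m\ge w(T_f)+\epsilon$;

(c) $(1-\eta)\sqrt m\ge w(T_f)+\epsilon$, provided $\nu_r\le\eta/(2K^2)$ for some $r\le m/L$.

Part (a) replaces $CK^2$ in [1] and $CK\sqrt{\log K}$ in [8] by $K/\sqrt2$. It is consistent with the optimality example in [8], where $T$ is a single point.

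Part (c) is Gordon's bound. It applies, for example, to independent entries, for which $\nu_r^2\le2K^4/r$.

### B. Elliptical Rows

Let $a=Rg$, where $R\ge0$ is bounded, independent of $g$, and satisfies $\mathbb ER^2=1$. As $r\to\infty$, the form $a^TQa$ tends to $R^2$ in $L_2$, uniformly in $n$ and $Q\in\mathcal Q_r$. Lemma 2 below and a Lagrange multiplier for $\xi$ give, for $s\le1$,
$$\sigma_r(s)^2\longrightarrow\sup_{\tau>0}\ \tau\Big(\mathbb E\frac{R^2}{\tau+R^2}-s^2\Big).$$
Thus the profile is in general not linear in $s$.

If $R^2=1/p$ with probability $p$ and $R=0$ otherwise, the limiting profile is $(1-s/\sqrt p)_+$. The smallest admissible $K$ is given by $K^2=\frac{2(1+p)^2}{p(1+2p)}$. Letting $p\to0$ and using Theorem 3 below, we see that $1/\sqrt2$ is the best absolute constant in Theorem 2(a).

## IV. Geometrical Interpretation

Consider a narrow cone with axis $h$ whose cross-section is the ellipsoid $wQ^{1/2}\mathbb B$. Its Gaussian width is about $w$. When $\|Q\|\ll1/m$, the vectors $Q^{1/2}a_i$ are almost orthogonal. Moving inside the cross-section can therefore change the $i$th measurement by $\xi_i\sqrt{a_i^TQa_i}$, subject only to $\sum_i\xi_i^2\le w^2$.

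Formula (3) is the smallest residual that such a move can leave. Theorem 1 says that no set of the same width is worse than these cones. The next theorem shows that they occur as tangent cones.

**Theorem 3.** For every $K\ge1$ and $\eta\in(0,1)$ there is $L$ with the following property. Let $A$ be a $K$-sub-Gaussian ensemble, and let $m\ge L$, $Lm\le r\le n$ and $\eta\le s\le1$. There are a deterministic norm and signal $x^\star$ whose set $T$ of unit descent directions satisfies $w(T)\le s\sqrt m$ and, with probability at least $1-\eta$,
$$\inf_{x\in T}\|Ax\|_2\le\sqrt m\,[\sigma_r(s)+\eta].$$
Moreover, there are a convex $f$ with $T_f=T$ and a level $\delta>0$ such that, on this event, some admissible noise forces every solution of (1) to satisfy
$$\|\hat x-x^\star\|_2\ge\frac{2\delta}{\sqrt m\,[\sigma_r(s)+\eta]}.$$

*Proof.* Let $\theta>0$ be small in terms of $K$ and $\eta$, and then let $L$ be large. Choose $h,Q,\xi$ within $\theta$ of the infimum in (3), and write $Z=\langle a,h\rangle$ and $q=a^TQa$. By conditioning and clipping, we may assume that $\xi$ is a function of $a$ and $|\xi|\sqrt q\le|Z|$. Define
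$$v=(1-4\theta)\,\xi q^{-1/2}\,\mathbf 1\{q\ge\theta^2,\ |Z|\le1/\theta\}.$$
Then
$$|v|\le\theta^{-3},\qquad \mathbb Ev^2q\le(1-4\theta)^2s^2,\qquad \|Z-vq\|_{L_2}\le\sigma_r(s)+CK^2\theta.$$

Let $Z_i,q_i,v_i$ be the values at $a_i$, and put $z=Q\sum_iv_ia_i$. Then $\langle a_i,z\rangle=v_iq_i+\Delta_i$, where independence and isotropy give
$$\mathbb E\Delta_i^2=\mathbb E\Big\|Q\sum_{j\ne i}v_ja_j\Big\|_2^2\le\theta^{-6}\Big(\frac mr+\frac{m^2}{r^2}\Big).$$
Also $\|Q^{1/2}\sum_iv_ia_i\|_2^2=\sum_i(v_i^2q_i+v_i\Delta_i)$. Apply Markov's inequality to $\sum_i\Delta_i^2$, and Chebyshev's inequality to $\sum_iv_i^2q_i$ and $\sum_i(Z_i-v_iq_i)^2$. With probability at least $1-\eta$, we obtain
$$\Big\|Q^{1/2}\sum_iv_ia_i\Big\|_2\le(1-3\theta)s\sqrt m,\qquad \|A(z-h)\|_2\le\sqrt m\,[\sigma_r(s)+CK^2\theta]=:2\delta. \tag{5}$$

Let $\mathcal E=(1-2\theta)s\sqrt m\,Q^{1/2}\mathbb B+n^{-1}\mathbb B$, which is contained in $\theta\mathbb B$. Take the norm $\|\cdot\|_{\rm sig}$ with unit ball $\operatorname{conv}(\{\pm h\}\cup\mathcal E)$, and take $x^\star=h$. The tangent cone is generated by $\mathcal E-h$, so
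$$w(T)\le\frac{(1-2\theta)s\sqrt m+2}{1-\theta}\le s\sqrt m.$$
On the event (5) we have $z\in(1-\theta)\mathcal E$. Thus $z-h$ is a descent direction of length at least $1-\theta$, which proves the first claim.

For the second claim, take
$$f(x)=\max\{\langle x,h\rangle,\ 1+(\|x\|_{\rm sig}-1)/\theta\}.$$
Its sublevel set at $h$ is the same unit ball. With $e=A(z-h)/2$, the point $z$ is feasible and $f(z)\le\theta$. Every solution therefore has $\langle\hat x,h\rangle\le\theta$, and hence error at least $1-\theta$. ∎

*Remark 3.* Theorem 1 uses $r$ a constant factor below $m$, and Theorem 3 uses $r$ a constant factor above it. Fix $s$ and a common law for the rows. Since $\sigma_r(s)$ is monotone in $r$ and lies in $[0,1]$, the two profiles differ by more than $\eta$ for at most $C\eta^{-1}\log L$ dyadic values of $m$, whatever the dimension. For all other dyadic $m$ between $2L\log n$ and $n/L$, the worst restricted singular value at width $s\sqrt m$ is determined to within $3\eta\sqrt m$.

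## V. Conclusion

The profile (3) governs convex recovery for every ensemble covered by [1], whether or not the ensemble has the Gaussian threshold. The bound is optimal among cones of a given width, in the sense of Theorem 3 and Remark 3, although a particular cone may behave better. Our constant $L(K,\eta)$ is large and has not been made explicit. For $m$ below $L\log n$, we do not improve the bounds of [1] and [8].

## Appendix A: Technical Lemmas

### A. Proof of Lemma 1

Write $Z=\langle a,h\rangle$ and $q=a^TQa$. Testing $Z-\xi\sqrt q$ against $\operatorname{sign}Z$ gives (b), because $\mathbb Eq=1$. Testing against $Z$ gives
$$\|Z-\xi\sqrt q\|_{L_2}\ge1-s\sqrt{\mathbb EZ^2q}.$$
Part (c) follows from $\mathbb EZ^2q\le1+\sqrt2K^2\nu_r$.

For (a), Young's inequality gives $\mathbb Ee^{\langle a,x\rangle}\le2e^{K^2\|x\|_2^2/4}$. Put $x=\sqrt{2t}\,Q^{1/2}g/K$ and average over $g$. For $0<t\le r/2$,
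$$\mathbb Ee^{tq/K^2}\le2\det(I-tQ)^{-1/2}\le2e^{t/2+t^2/(2r)}.$$
The choice $t=\sqrt r/2$ yields $\|(q-K^2/2)_+\|_{L_2}\le CK^2/\sqrt r$. Hence $\mathbb EZ^2q\le K^2/2+CK^4/\sqrt r$. ∎

### B. Continuity of the Profile

For random variables $y$ and $q\ge0$, put $d_s(y,q)=\inf_{\|\xi\|_{L_2}\le s}\|y-\xi\sqrt q\|_{L_2}$.

**Lemma 2.** Let $s\le1$. The number $d_s(y,q)$ depends only on the law of $(y,q)$. On laws with $\|y\|_{L_4}\le B$, it is uniformly continuous for $W_1$, with a modulus depending only on $B$.

*Proof.* Replacing $\xi$ by $\mathbb E[\xi\mid y,q]$ proves the first claim. Next, $d_s=\inf_\xi\|(|y|-|\xi|\sqrt q)_+\|_{L_2}$. Truncating $|y|$ at level $t$ changes this by at most $B^2/t$. For coupled pairs with $|y|,|y'|\le t$, Cauchy–Schwarz gives
$$|d_s(y,q)^2-d_s(y',q')^2|\le2t\big(\mathbb E|y-y'|+\sqrt{\mathbb E|q-q'|}\big).\qquad∎$$

### C. The Covariance Attached to a Row

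In Lemmas 3, 6 and 7 the rows take finitely many values. The following construction is made independently for each row. Its use of an independent Gaussian to complete a martingale is a variant of an argument of Maurey, presented in [17].

**Lemma 3.** Jointly with $a_i$ one can define standard Gaussian vectors $G_i,G_i',W_i$ and a random matrix $0\preceq\Sigma_i\preceq\omega^2I$ such that, with $\bar\Sigma_i=\mathbb E[\Sigma_i\mid a_i]$:

(i) Given $a_i$, the vector $Y_i=\omega G_i-a_i$ is a centered $\omega$-Lipschitz image of $g$, with covariance $\omega^2I-\bar\Sigma_i$.

(ii) $G_i'$ is independent of $a_i$, $W_i$ is independent of $(a_i,G_i,\Sigma_i)$, and
$$a_i+\omega G_i'=\omega G_i+\Sigma_i^{1/2}W_i. \tag{6}$$

(iii) For symmetric $Q$, both $\langle Q,\Sigma_i\rangle$ and $\langle Q,\bar\Sigma_i\rangle$ are within $9\omega^2\|Q\|_F$ of $a_i^TQa_i$ in $L_2$.

*Proof.* Condition on $a_i$. By Fact 2, we may realize $Y_i$ as $F(B_1)$, where $F$ is $\omega$-Lipschitz and $B$ is a Brownian motion. Then
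$$Y_i=\int_0^1\Gamma_t\,dB_t,\qquad\Gamma_t=\mathbb E[\nabla F(B_1)\mid B_t],\qquad\|\Gamma_t\|\le\omega. \tag{7}$$
Put $\Sigma_i=\omega^2I-\int_0^1\Gamma_t\Gamma_t^Tdt$. Take $W_i$ independent of everything else, and put $\omega G_i'=Y_i+\Sigma_i^{1/2}W_i$. The bounded exponential martingale of (7) gives
$$\mathbb E\big[\exp\big(\mathrm i\langle x,Y_i\rangle+\tfrac12x^T(\omega^2I-\Sigma_i)x\big)\mid a_i\big]=1.$$
Thus $G_i'$ is standard Gaussian given $a_i$. This proves (i) and (ii).

For (iii), evaluate the quadratic form $Q$ on both sides of (6). Each of the two cross terms has $L_2$-norm at most $2\omega^2\|Q\|_F$. The three Gaussian quadratic terms are within $\sqrt2\omega^2\|Q\|_F$ of $\omega^2\operatorname{tr}Q$, $\omega^2\operatorname{tr}Q$ and $\langle Q,\Sigma_i\rangle$, respectively. This proves the bound for $\Sigma_i$. Conditioning on $a_i$ gives it for $\bar\Sigma_i$. ∎

**Lemma 4.** Let $S_1,\dots,S_m$ be independent random symmetric $n\times n$ matrices with $\|S_i\|\le1$, and let $\zeta>0$. The symmetric matrices with $\|Q\|_*\le1$ can be split into at most $(2n)^{C/\zeta^2}$ classes such that, writing $Q\sim Q'$ within a class,
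$$\sup_{Q\sim Q'}\frac1m\sum_i\mathbb E\langle Q-Q',S_i\rangle^2\le\zeta^2,\qquad \mathbb E\sup_{Q\sim Q'}\frac1m\sum_i|\langle Q-Q',S_i\rangle|\le\zeta+C\sqrt{\frac{\log2n}m}.$$

*Proof.* Let $S$ be $S_i$ with a uniformly random index. Take a finite family of matrices $Q$ for which the variables $\langle Q,S\rangle$ have mutual $L_2$-distances greater than $\zeta/2$. The same separation holds for the empirical measure of some large sample $S^{(1)},\dots,S^{(N)}$.

By Facts 4 and 5, the cardinality $k$ of the family satisfies
$$c\zeta\sqrt{\log k}\le\mathbb E_g\Big\|N^{-1/2}\sum_jg_jS^{(j)}\Big\|\le\sqrt{2\log2n}.$$
A maximal family gives the partition and the first inequality. The second follows from the first by symmetrization, the contraction principle [14], and Fact 5. ∎

### D. Separation of Scales

The next lemma uses the growth inequality behind the majorizing measure theorem [18].

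**Lemma 5.** Let $T\subset\mathbb S^{n-1}$, $w(T)\le\sqrt m$ and $0<\kappa\le c$. Then $T$ splits into at most $4\kappa^{-2}$ pieces. Each piece contains a $\rho$-net $\mathcal N$ of itself, with $\kappa^{2+3/\kappa}\le\rho\le\kappa$, and there is $b\ge0$ such that
$$\rho^2\log|\mathcal N|\le C\kappa^2m,\qquad \max_{z\in\mathcal N}w\big(T\cap(z+\rho\mathbb B)\big)\le b,\qquad w(\mathcal N)+b\le w(T)+C\kappa\sqrt m.$$

*Proof.* The numbers $w_j(x)=w(T\cap(x+\kappa^j\mathbb B))$ are nonincreasing in $j$ and lie in $[0,\sqrt m]$. So each $x\in T$ has an index $0\le j\le3/\kappa$, divisible by three, with $w_j(x)-w_{j+3}(x)\le\kappa\sqrt m$. Group the points according to $j$ and $\lfloor w_{j+3}(x)/(\kappa\sqrt m)\rfloor$. On each piece, for a suitable $b$,
$$b-2\kappa\sqrt m\le w_{j+3}(x)\le w_j(x)\le b.$$
Let $\mathcal N$ be a maximal $\rho$-separated subset of the piece, with $\rho=\kappa^{j+2}$. The second assertion is immediate.

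For $\mathcal N'\subset\mathcal N$, Gaussian concentration gives
$$w\Big(\bigcup_{z\in\mathcal N'}T\cap(z+\kappa\rho\mathbb B)\Big)\ge w(\mathcal N')+b-2\kappa\sqrt m-\kappa\rho\sqrt{2\log|\mathcal N'|}. \tag{8}$$
If $\mathcal N'$ lies in a ball of radius $\rho/\kappa$ centered in $\mathcal N$, the left side is at most $b$. Fact 4 then yields $\rho^2\log|\mathcal N'|\le C\kappa^2m$.

By Fact 4 again, $\exp(C\kappa^2m/\rho^2)$ such balls cover $\mathcal N$. This proves the first assertion. The third follows from (8) with $\mathcal N'=\mathcal N$. ∎

### E. Small Scales

The following proof uses a martingale embedding, as in [19], and a $K$-convexity estimate for the nuclear norm (see [16] for this notion). A related comparison for conditionally log-concave sums appears in [20].

**Lemma 6.** Let $0<\theta\le1\le M$ and $m\ge C(M\omega)^6\theta^{-4}\log2n$. Fix $H\subset\rho\mathbb B$ with $w(H)\le\sqrt m$, a matrix $V\succeq0$, and $u\in[-M,M]^m$. The probability that both
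$$\sum_iu_i^2\bar\Sigma_i\preceq V\quad\text{and}\quad\sup_{h\in H}\langle u,Ah\rangle>w\big((V+3\theta mI)^{1/2}H\big)+2\theta m$$
is at most $\exp\big(-\theta^2m/(2\rho^2M^2\omega^2)\big)$.

*Proof.* Put
$$\Phi(x,U)=\mathbb E\sup_{h\in H}\langle x+U^{1/2}g,h\rangle,\qquad t_0=\sqrt{\theta m}.$$
The function $\Phi(\cdot,U)$ is convex and $\rho$-Lipschitz. Derivatives below are in $x$. Suppose that $U\succeq2t_0^2I$.

*Third derivative.* Let $\Phi_0=\Phi(\cdot,U-t_0^2I)$. It is a Gaussian smoothing, at scale $t_0$, of a convex function whose gradients lie in $\overline{\operatorname{conv}}\,H$. Integration by parts therefore gives, at every point,
$$\|\nabla^2\Phi_0\|_*=\operatorname{tr}\nabla^2\Phi_0\le w(H)/t_0.$$
It also gives
$$\nabla^3\Phi(x,U)[g]=t_0^{-1}\,\mathbb E_{g'}\langle g,g'\rangle\nabla^2\Phi_0(x+t_0g').$$
Let $S(g)$ be the matrix sign of the left side, and put $S_j=\mathbb Eg_jS(g)$. Bessel's inequality gives $\sum_jS_j^2\preceq I$. By Fact 5,
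$$\mathbb E\|\nabla^3\Phi(x,U)[g]\|_*=t_0^{-1}\,\mathbb E\Big\langle\sum_jg_j'S_j,\ \nabla^2\Phi_0(x+t_0g')\Big\rangle\le\frac{\sqrt{2\log2n}}{\theta\sqrt m}. \tag{9}$$

*One replacement.* Let $Y$ be a centered $\ell$-Lipschitz image of $g$, with $\ell\le M\omega$, represented as in (7). Put
$$Y^t=\int_0^t\Gamma_s\,dB_s,\qquad C_t=\int_t^1\mathbb E\Gamma_s\Gamma_s^T\,ds,\qquad D_t=\nabla^2\Phi(x+Y^t,U+C_t).$$
Itô's formula gives
$$\frac d{dt}\mathbb E\Phi(x+Y^t,U+C_t)=\tfrac12\mathbb E\langle\Gamma_t\Gamma_t^T,\ D_t-\mathbb ED_t\rangle.$$
The right side is at most $\frac12\ell^2\mathbb E\|D_t-\mathbb ED_t\|_*$ in absolute value.

The vector $Y^t$ is itself an $\ell$-Lipschitz image of $g$. Moreover, the expected seminorm of a centered Gaussian vector increases with its covariance. So Fact 6 and (9) give
$$\big|\mathbb E\Phi(x+Y,U)-\Phi(x,U+\operatorname{Cov}Y)\big|\le\frac{C\ell^3\sqrt{\log2n}}{\theta\sqrt m}\le\theta. \tag{10}$$

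*Summation.* Let
$$x_i=\sum_{j\le i}u_ja_j,\qquad U_i=V+3\theta mI-\sum_{j\le i}u_j^2\bar\Sigma_j.$$
If $U_{i-1}\succeq3\theta mI$, set $F_i=\Phi(x_{i-1}+u_i\omega G_i,\ U_{i-1}-u_i^2\omega^2I)$. Otherwise set $F_i=0$. In the first case, Lemma 3(i) and (10) give
$$\mathbb E[F_i\mid a_{<i}]=\Phi(x_{i-1},U_{i-1}),\qquad\mathbb E[F_i\mid a_{\le i}]\ge\Phi(x_i,U_i)-\theta.$$

By Fact 6 and Jensen's inequality, the martingale differences $\Delta_i=\mathbb E[F_i\mid a_{\le i}]-\mathbb E[F_i\mid a_{<i}]$ satisfy
$$\mathbb E[e^{t\Delta_i}\mid a_{<i}]\le e^{t^2\rho^2M^2\omega^2/2}.$$
When $\sum_iu_i^2\bar\Sigma_i\preceq V$, the first case holds for every $i$. Hence
$$\sup_{h\in H}\langle u,Ah\rangle\le\Phi(x_m,U_m)\le\Phi(0,U_0)+\theta m+\sum_i\Delta_i.$$
Chernoff's bound finishes the proof. ∎

### F. Large Scales

The partition below is constructed by an energy increment, as in proofs of regularity lemmas [21].

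**Lemma 7.** For $k\in\mathbb N$ and $\zeta>0$ there is $L_1=L_1(K,k,\zeta)$ such that $\mathbb S^{n-1}$ splits into at most $(2mn)^{L_1}$ cells with the following property. To each cell is attached a point $p\in\mathbb B$. Define
$$\tilde y_i(z)=\langle a_i,p\rangle+\langle\Sigma_i^{1/2}W_i,z-p\rangle.$$
For every $i$, all $z_1,\dots,z_k$ in the cell, and all symmetric $Q_j$ with $\|Q_j\|_*\le1$, the laws of
$$\big(\langle a_i,z_j\rangle,\langle Q_j,\bar\Sigma_i\rangle\big)_{j\le k}\quad\text{and}\quad\big(\tilde y_i(z_j),\langle Q_j,\bar\Sigma_i\rangle\big)_{j\le k}$$
are within $\zeta$ in $W_1$.

*Proof.* The second moments of these laws are bounded in terms of $K$ and $k$, so the laws lie in a fixed $W_1$-compact set. Hence there is $B=B(K,k,\zeta)\ge1$ for which it suffices to match their characteristic functions within $1/B$ at all frequencies of $\ell_1$-norm at most $B$. Below, $\mu>0$ is small in terms of $B$ and $K$, and $L'$ denotes constants depending only on $K,B,\mu$.

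*An identity.* Fix such a frequency $(t_j,t_j')_{j\le k}$. Put
$$t=\sum_jt_j,\qquad Q=\sum_jt_j'Q_j,\qquad x=\sum_jt_j(z_j-p).$$
For $p_0\in\mathbb B$, define
$$h_{p_0}=e^{\mathrm it\langle a_i,p_0\rangle+\mathrm i\langle Q,\bar\Sigma_i\rangle},\qquad D(p_0)=\mathbb E\,h_{p_0}\big(e^{\mathrm i\langle a_i,x\rangle}-e^{-x^T\Sigma_ix/2}\big).$$
The difference of the characteristic functions is $D(p)$, and $|D(p)-D(p_0)|\le2B\|p-p_0\|_2$. Since $h_{p_0}$ is a function of $a_i$, Lemma 3(ii) gives
$$D(p_0)=e^{\omega^2\|x\|_2^2/2}\,\mathbb E\big[\chi_x\,h_{p_0}e^{-x^T\Sigma_ix/2}\big],\qquad\chi_x=e^{\mathrm i\omega\langle G_i,x\rangle}-e^{-\omega^2\|x\|_2^2/2}. \tag{11}$$

*Exceptional directions.* We have $\|\chi_x\|_{L_2}\le1$ and $\|\chi_x-\chi_{x'}\|_{L_2}\le\omega\|x-x'\|_2$. If $x\perp x'$, then $\chi_x$ and $\chi_{x'}$ are orthogonal in $L_2$.

Given a random variable $F$ with $|F|\le1$, choose a maximal orthogonal family of vectors $x$ with $|\mathbb E\chi_xF|>\mu$. By Bessel's inequality it has at most $\mu^{-2}$ members. Let $\mathcal D_F$ be the normalized family. Projecting onto its orthogonal complement shows that every $x$ satisfies
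$$|\mathbb E\chi_xF|\le\mu+\omega\mu^{-1}\max_{d\in\mathcal D_F}|\langle x,d\rangle|. \tag{12}$$

For fixed $i$ and $p_0$, consider all variables $F=h_{p_0}e^{-x^T\Sigma_ix/2}$ with $|t|\le B$, $\|Q\|_*\le B$ and $\|x\|_2\le2B$. Apply Lemma 4 to the single matrix $\bar\Sigma_i/\omega^2$, and again to $\Sigma_i/\omega^2$. Together with a grid for $t$, this gives a $\mu$-net of the class in $L_2$, of size at most $(2n)^{L'}$.

Let $\mathcal D(p_0)$ be the union of the sets $\mathcal D_F$ over these nets and over $i$. It has at most $(2mn)^{L'}$ elements.

*The partition.* Call the point of least norm in the closed convex hull of a set its center. Start with the whole sphere. Given a set with center $p_0$, use Fact 4 to split it into at most $(2mn)^{L'}$ parts on which
$$|\langle z-z',d\rangle|\le\mu^2\qquad(d\in\mathcal D(p_0)).$$
A part with center $p$ becomes a cell if $\|p-p_0\|_2\le\mu$. Otherwise we split it again. Since $\|p\|_2^2\ge\|p_0\|_2^2+\|p-p_0\|_2^2$, the process ends within $\mu^{-2}+1$ rounds.

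In a cell, $|\langle x,d\rangle|\le B\mu^2$ for all $d\in\mathcal D(p_0)$. By (11) and (12),
$$|D(p)|\le e^{2\omega^2B^2}(2+\omega B)\mu+2B\mu\le1/B.\qquad∎$$

## Appendix B: Proof of Inequality (4)

Write $s=w(T)/\sqrt m$. We may assume $s\le1$, since the profile vanishes for $s\ge1$.

We may also assume that the rows take finitely many values. Indeed, replace each row by its conditional expectations along increasing finite partitions that generate it, and restore isotropy by a linear map. The new rows converge almost surely and in $L_2$, and they are eventually $2K$-sub-Gaussian. Their profiles converge by Lemma 2, so (4) passes to the limit.

We choose parameters in the order
$$\theta,\quad M=\theta^{-2},\quad\kappa\le\theta,\quad\beta\ge1,\quad k,\quad\zeta,\quad r_0,\quad L.$$
Each depends only on $K$, $\eta$ and its predecessors. Constants in $O(\cdot)$ depend only on $K$. The symbol $o(\cdot)$ refers to $L\to\infty$ with the other parameters fixed.

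If $n<r_0$, Fact 1 proves (4). Otherwise, increasing $r$ only strengthens the claim, so we assume $r\ge r_0$. Write $\sigma=\sigma_r(s)$.

### Step 1: Test vectors

Take the cells of Lemma 7, and put $\ell_i(z)=\|\Sigma_i^{1/2}(z-p)\|_2$. Apply Lemma 4 to $\Sigma_i/\omega^2$ and the matrices $(z-p)(z-p)^T/4$. Since $(\ell-\ell')^2\le|\ell^2-\ell'^2|$, we can subdivide the cells, keeping their points $p$, so that within each cell
$$\mathbb E\sup_{z,z'}\sum_i(\ell_i(z)-\ell_i(z'))^2=O(\zeta m). \tag{13}$$
There are $e^{o(m)}$ cells.

Fix a cell and a point $z_0$ in it. With new independent standard normal variables $\gamma_i$, put
$$\hat y_i(z)=\langle a_i,p\rangle+\ell_i(z)\gamma_i.$$
In this step, an omitted row index is uniformly random.

For $Q\in\mathcal Q_r$ we have $\|Q\|_F\le r_0^{-1/2}$. By Lemmas 3(iii) and 7, the law of $(\hat y(z_0),\langle Q,\bar\Sigma\rangle)$ is within $\zeta+9\omega^2r_0^{-1/2}$ of the law of $(\langle a,z_0\rangle,a^TQa)$. For small $\zeta$ and large $r_0$, Lemma 2 and the dual formula for the distance to a convex set give
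$$\sigma-\theta\le\min_{Q\in\mathcal Q_r}\ \max_{\|u\|_{L_2}\le1}\Big\{\mathbb Eu\hat y(z_0)-s\sqrt{\mathbb Eu^2\langle Q,\bar\Sigma\rangle}\Big\}.$$

The expression is convex and continuous in $Q$. It is concave and weakly upper semicontinuous in $u$. The minimax theorem therefore provides $u$ with $\|u\|_{L_2}\le1$ and
$$\mathbb Eu\hat y(z_0)\ge\sigma+vs-\theta,$$
where $v^2\le\omega^2$ is the average of the $r$ largest eigenvalues of $\mathbb Eu^2\bar\Sigma$.

Put $u^\circ=u\mathbf 1\{|u|\le M\}$. By Hölder's inequality, this truncation costs at most $\|\hat y(z_0)\|_{L_4}M^{-1/2}$. Thus
$$\mathbb Eu^\circ\hat y(z_0)\ge\sigma+vs-O(\theta). \tag{14}$$

Lemma 3(iii) gives $\|\mathbb E(u^\circ)^2(\Sigma-\bar\Sigma)\|_F=O(M)$. So the eigenvalues of this matrix that exceed $\theta$ have sum $O(M^2/\theta)$. Consequently there is a deterministic $R\succeq0$, with $\operatorname{tr}R=O(r+M^2/\theta)=o(m)$, such that
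$$\mathbb E(u^\circ)^2\bar\Sigma\preceq(v^2+\theta)I+R,\qquad\mathbb E(u^\circ)^2\Sigma\preceq(v^2+\theta)I+R.$$

Set $V=m[(v^2+2\theta)I+R]$, and define
$$\mathcal U=\Big\{u\in[-M,M]^m:\ \|u\|_2^2\le(1+\theta)m,\ \sum_iu_i^2\bar\Sigma_i\preceq V\Big\},$$
$$\mathcal U'=\Big\{u\in\mathcal U:\ \sum_iu_i^2\Sigma_i\preceq V\Big\}.$$
Evaluating $u^\circ$ at $(i,a_i,\Sigma_i,\gamma_i)$ gives independent variables $u_i^\circ$. By symmetrization and Fact 5, each of the three sums in these constraints deviates from its mean by $o(m)$ in expected norm. Hence $(u_i^\circ)_i\in\mathcal U'$ with probability $1-o(1)$.

### Step 2: The conditionally Gaussian model

Take a piece of $T$ from Lemma 5, with its $\mathcal N$, $\rho$ and $b$. Let $\mathcal N'$ be the intersection of $\mathcal N$ with the cell, and assume it is nonempty. Define
$$J=\min_{z\in\mathcal N'}\max_{u\in\mathcal U}\langle u,Az\rangle,\qquad\tilde J=\min_{z\in\mathcal N'}\max_{u\in\mathcal U}\sum_iu_i\tilde y_i(z).$$

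Condition on all $(a_i,\Sigma_i)$. On $\mathcal N'\times\mathcal U'$, compare
$$X_{z,u}=\sum_iu_i\langle W_i,\Sigma_i^{1/2}(z-p)\rangle,\qquad Y_{z,u}=\sum_iu_i\ell_i(z)\gamma_i+\langle V^{1/2}g,z\rangle.$$
For vectors $x,x'$ and scalars $t,t'$,
$$\|tx-t'x'\|_2^2\le(t\|x\|_2-t'\|x'\|_2)^2+|tt'|\,\|x-x'\|_2^2,$$
with equality when $x=x'$. Also $\sum_i|u_iu_i'|\Sigma_i\preceq V$ for $u,u'\in\mathcal U'$. The hypotheses of Fact 3 follow, and so
$$\mathbb E\tilde J\ge\mathbb E\min_{z\in\mathcal N'}\max_{u\in\mathcal U'}\sum_iu_i\hat y_i(z)-w(V^{1/2}\mathcal N).$$

In the maximum choose $(u_i^\circ)_i$ when it belongs to $\mathcal U'$, and choose $0$ otherwise. By Cauchy–Schwarz, the exceptional event costs $o(m)$. By (13), replacing $z$ with $z_0$ costs $O(M\sqrt\zeta\,m)$. Finally,
$$w(V^{1/2}\mathcal N)\le\sqrt{m(v^2+2\theta)}\,w(\mathcal N)+\sqrt{m\operatorname{tr}R}.$$
Together with (14), these estimates give
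$$\mathbb E\tilde J\ge m(\sigma+vs)-v\sqrt m\,w(\mathcal N)-O(\sqrt\theta\,m). \tag{15}$$

### Step 3: Return to the original rows

*Duality.* For $q\ge0$, put $\psi(y,q)=\max_{|t|\le M}(ty-qt^2)$. This function is $M^2$-Lipschitz in each variable, and $0\le\psi\le M|y|$. Since $u=0$ is strictly feasible, Lagrange duality gives
$$\max_{u\in\mathcal U}\sum_iu_iy_i=\min_{\tau\ge0,\ Q\succeq0}\Big\{\tau(1+\theta)m+\langle Q,V\rangle+\sum_i\psi\big(y_i,\tau+\langle Q,\bar\Sigma_i\rangle\big)\Big\}. \tag{16}$$

Let $J'$ be obtained from $J$ by restricting the multipliers in (16) to
$$\tau(1+\theta)m+\langle Q,V\rangle\le2\omega m.$$
Since $\psi\ge0$, we have $J\ge\min(J',2\omega m)$. The restricted multipliers satisfy $\tau\le2\omega$ and $\operatorname{tr}Q\le\omega/\theta$.

*Discretization.* Apply Lemma 4 to $\bar\Sigma_i/\omega^2$, and use grids for $\tau$ and $\langle Q,V\rangle/m$. This gives a deterministic set of $e^{o(m)}$ restricted multipliers such that minimizing only over them raises $\mathbb EJ'$ by at most $\theta m$.

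We now have a finite minimum over triples $(z,\tau,Q)$. By Lemma 5, the logarithm of their number is at most $m$ times a constant depending on $\kappa$. Choose $\beta$ so that the soft minimum $-\beta^{-1}\log\sum e^{-\beta(\cdot)}$ is within $\theta m$ of the minimum.

*Replacement.* In the soft minimum, replace $\langle a_i,z\rangle$ by $\tilde y_i(z)$, one row at a time. We use Lindeberg's method with a polynomial approximation, as in [22]. The change at row $i$ is $\beta^{-1}(\log\Theta-\log\tilde\Theta)$, where
$$\Theta=\sum_{z,\tau,Q}\pi(z,\tau,Q)\,e^{-\beta\psi(\langle a_i,z\rangle,\ \tau+\langle Q,\bar\Sigma_i\rangle)}.$$
Here $\pi$ is a probability vector determined by the other rows, and $\tilde\Theta$ is defined in the same way with $\tilde y_i(z)$.

Condition on $\pi$. Both variables lie in $(0,1]$, and Jensen's inequality bounds the $L_2$-norms of their logarithms by $O(\beta M)$. Truncate the logarithm and apply the Weierstrass theorem. This gives a polynomial $P$, depending only on $K,\theta,\beta$, such that
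$$\mathbb E|\log\Theta-P(\Theta)|\le\theta,\qquad\mathbb E|\log\tilde\Theta-P(\tilde\Theta)|\le\theta.$$

Let $k=\deg P$. For $j\le k$, the moments $\mathbb E\Theta^j$ and $\mathbb E\tilde\Theta^j$ are averages of expectations of Lipschitz functions of the two vectors in Lemma 7. The Lipschitz constants depend only on $K,\theta,\beta$. Hence $|\mathbb EP(\Theta)-\mathbb EP(\tilde\Theta)|\le\theta$ for small $\zeta$.

After all rows are replaced, the finite minimum is at least $\tilde J$, by (16). Summing over the rows gives
$$\mathbb EJ'\ge\mathbb E\tilde J-O(\theta m). \tag{17}$$

*Concentration.* We use the argument of [23] for nonnegative summands. Let $J_i'$ be $J'$ with the $i$th summand deleted, and let $z^{(i)}$ be a minimizing point for $J_i'$. Neither depends on $a_i$, and
$$0\le J'-J_i'\le M|\langle a_i,z^{(i)}\rangle|.$$
So each Doob martingale difference of $J'$ is, conditionally on the past, a centered version of a nonnegative variable with second moment at most $M^2$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives
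$$\mathbb P(J'\le\mathbb EJ'-\theta m)\le e^{-\theta^2m/(2M^2)}.$$

Take a union bound over the $e^{o(m)}$ pairs of pieces and cells. Since $\sigma+vs\le2\omega$, (15) and (17) show that, with probability at least $1-e^{-\theta^6m/4}$, all of them satisfy
$$J\ge m(\sigma+vs)-v\sqrt m\,w(\mathcal N)-O(\sqrt\theta\,m). \tag{18}$$

### Step 4: Adding the small scales

For each piece and each $z\in\mathcal N$, apply Lemma 6 to $H=(z-T)\cap\rho\mathbb B$, with the matrix $V$ of the cell containing $z$. Do this for every $u\in(\theta\mathbb Z\cap[-M,M])^m$. For one piece, the total failure probability is at most
$$\exp\Big(m\log\frac{3M}\theta+\frac{C\kappa^2m}{\rho^2}-\frac{\theta^2m}{2\rho^2M^2\omega^2}\Big).$$
Since $\rho\le\kappa$, this is at most $e^{-m}$ when $\kappa$ is small in terms of $K$ and $\theta$.

Outside these events, every grid vector $u\in\mathcal U$ satisfies
$$\langle u,A(z-x)\rangle\le v\sqrt m\,b+O(\sqrt\theta\,m)\qquad\big(x\in T,\ \|x-z\|_2\le\rho\big). \tag{19}$$
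By Fact 1, we also have $\sup_{z\in T}\|Az\|_2=O(\sqrt m)$ with probability at least $1-2e^{-m}$.

Assume that all these bounds hold, and let $x\in T$. Choose $z$ in the net of its piece with $\|x-z\|_2\le\rho$. Take $u\in\mathcal U$ maximizing $\langle u,Az\rangle$, and round its coordinates toward zero to the grid. The rounded vector remains in $\mathcal U$, and the inner product drops by $O(\theta m)$. By (18), (19) and Lemma 5,
$$\langle u,Ax\rangle\ge m\sigma+v\sqrt m\,\big[w(T)-w(\mathcal N)-b\big]-O(\sqrt\theta\,m)\ge m\big(\sigma-O(\sqrt\theta)\big).$$
Since $\|u\|_2\le\sqrt{(1+\theta)m}$, inequality (4) follows when $\theta$ is small in terms of $K$ and $\eta$. For large $L$, the total failure probability is at most $e^{-m/L}$. ∎

## References

[1] X. Zhang, W. Cui and Y. Liu, "Recovery of structured signals with prior information via maximizing correlation," arXiv:1710.10062.

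[2] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985; and "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

[3] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 2012.

[4] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[5] S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, "Reconstruction and subgaussian operators in asymptotic geometric analysis," *Geom. Funct. Anal.*, 2007.

[6] J. Tropp, "Convex recovery of a structured signal from independent random linear measurements," arXiv:1405.1102.

[7] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897.

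[8] H. Jeong, X. Li, Y. Plan and Ö. Yılmaz, "Sub-Gaussian matrices on sets: Optimal tail dependence and applications," arXiv:2001.10631.

[9] S. Oymak and J. Tropp, "Universality laws for randomized dimension reduction, with applications," arXiv:1511.09433.

[10] E. Abbasi, F. Salehi and B. Hassibi, "Universality in learning from linear measurements," arXiv:1906.08396.

[11] D. Hua, A. Song and S. Tudose, "On Talagrand's convexity conjecture," arXiv:2605.10908.

[12] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588.

[13] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, 2000.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[15] J. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[16] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.* 1206, 1986.

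[17] R. Eldan and J. Lehec, "Bounding the norm of a log-concave vector via thin-shell estimates," *Geometric Aspects of Functional Analysis*, 2014.

[18] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed., Springer, 2021.

[19] R. Eldan, D. Mikulincer and A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," *Ann. Probab.*, 2020.

[20] "A quantitative reverse Hargé inequality and applications in convex geometry," arXiv:2612.43060.

[21] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[22] A. Montanari and B. Saeed, "Universality of empirical risk minimization," *Proc. COLT*, 2022.

[23] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, 2003.
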